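\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\zProof}{{\noindent\bf\underbar{Proof}.}\ }
\newcommand{\zdia}{~~\rule{1mm}{2mm}\par\medskip}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\cl}{\operatorname{cl}}
\numberwithin{equation}{section}

\begin{document}

{\bf\Large Reachable sets and data controllable to zero of the heat equation with a weakly singular memory}

\bigskip
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf\underline{Abstract}}

\noindent
We classify the memory kernels of the Coleman--Gurtin equation by the states that can be reached from zero. The equation is set in a bounded $C^2$ region of $\mathbb{R}^d$, $d\geq1$. The kernel $M$ is locally integrable and $tM(t)$ is locally of bounded variation. The control acts on an open part of the boundary, or in an open subregion whose boundary has a $C^2$ piece inside the region. We prove that the reachable set does not depend on time, and that one reachable set is contained in another if and only if the second kernel attenuates short temperature waves no more than the first, up to an additive constant. In particular, a kernel which is monotone near $0$ leaves the reachable set of the heat equation unchanged if and only if $M(t)=O(t^{-1/2})$ as $t\to0$. When $M$ is also $C^1$ for $t>0$ and its resolvent kernel does not vanish at $T$, we determine the initial conditions which can be steered to zero at time $T$: they are those whose inverse Dirichlet laplacian is reachable.

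\bigskip

\noindent{\bf\underline{Keywords}}
Heat equation with memory, singular kernel, reachable set, controllability to zero

\section{Introduction}

The object of this paper is the controlled Coleman--Gurtin equation
\begin{equation}\label{eq}
\theta'=a\theta+\Delta\theta+\int_0^tM(t-s)\Delta\theta(s)\,ds+\chi_\omega u
\quad\mbox{in }(0,T)\times\Omega,
\end{equation}
with the conditions
\begin{equation}\label{bc}
\theta(0)=\xi\in L^2(\Omega),\qquad \theta=f\ \mbox{on }\Gamma,\qquad \theta=0\ \mbox{on }\partial\Omega\setminus\Gamma .
\end{equation}
Here $\Omega\subset\mathbb{R}^d$ is a bounded connected open set of class $C^2$ and $a$ is a real number. The sets $\omega\subseteq\Omega$ and $\Gamma\subseteq\partial\Omega$ are nonempty and (relatively) open. Either the distributed control $u$ or the boundary control $f$ is active, and the other is zero. The active control is any square integrable function. Its type and the set on which it acts are fixed throughout.

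The kernel belongs to the linear space
\[
\KK=\{M\mbox{ real}:\ M\in L^1(0,T)\mbox{ and }tM(t)\in BV(0,T)\mbox{ for every }T>0\}.
\]
This space contains $C^1([0,\infty))$ and every monotone locally integrable kernel, such as $t^{-\gamma}$ with $0<\gamma<1$. The resolvent kernel $R$ of $M$ is defined by $R+M*R=M$. Solutions are defined in Section~\ref{sec:sol}, where we show that $\theta(T)\in H^{-1}(\Omega)$.

\medskip

{\bf\underline{Definition}.} The \emph{reachable set} $\RR_T(M)\subseteq H^{-1}(\Omega)$ consists of the states $\theta(T)$ obtained from $\xi=0$ as the active control varies. An initial condition $\xi$ is \emph{controllable to zero at time $T$} if $\theta(T)=0$ for some control.

\medskip

Halanay and Pandolfi \cite{HP} proved that for $C^1$ kernels the system is approximately controllable, and that some initial conditions are not controllable to zero when $R(T)\neq0$. Both proofs rest on one observation: a Volterra transformation of the control turns the reachability problem for (\ref{eq}) into the one for the heat equation. So a $C^1$ memory does not change the reachable set. We ask what part of a general memory the reachable set does detect, and which initial conditions can be steered to zero.

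The answer to the first question involves temperature waves. For large $y>0$ put
\[
c_M(y)=1+\int_0^1M(t)e^{-iyt}\,dt,\qquad k_M(y)=\Bigl(\frac{iy}{c_M(y)}\Bigr)^{1/2}.
\]
Note that $c_M(y)\to1$. The function $e^{iyt-k_M(y)x_1}$ solves the uncontrolled equation when $a=0$, the kernel is cut off at $t=1$ and the memory extends to $-\infty$. Its wave number is $\im k_M(y)$ and its rate of decay in space is $\re k_M(y)$.

\medskip

{\bf\underline{Definition}.} For large $\kappa$, choose a large $y$ with $\im k_M(y)=\kappa$. The \emph{attenuation} of $M$ is $\alpha_M(\kappa)=\re k_M(y)$.

\medskip

A different choice of $y$ changes $\alpha_M$ by a bounded function (see the proof of Lemma~\ref{lem:geom}). Without memory, $\alpha_0(\kappa)=\kappa$.

If $\omega=\Omega$, every kernel has the reachable set $H^1_0(\Omega)$. So the necessary conditions below require a hypothesis on the control region:
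\begin{itemize}
\item[(G)] either the control acts on $\Gamma$, or it is distributed and there is a point of $\Omega\cap\partial\omega$ near which $\omega$ is the region on one side of a $C^2$ hypersurface.
\end{itemize}

Our main result says that the attenuation, modulo bounded functions, is a complete invariant of the reachable set.

\begin{thm}\label{thm:main}
Let $M,M_1,M_2\in\KK$.
\begin{enumerate}
\item The set $\RR_T(M)$ depends neither on $T>0$ nor on $a$, and it contains every Dirichlet eigenfunction. We denote it by $\RR(M)$.
\item We have $\RR(M_1)\subseteq\RR(M_2)$ if
\begin{equation}\label{att}
\limsup_{\kappa\to\infty}\,\bigl[\alpha_{M_2}(\kappa)-\alpha_{M_1}(\kappa)\bigr]<+\infty .
\end{equation}
\item Under {\rm (G)}, the inclusion $\RR(M_1)\subseteq\RR(M_2)$ implies {\rm (\ref{att})}.
\end{enumerate}
\end{thm}

This gives the exact range of validity, within $\KK$, of the observation in \cite{HP}.

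\begin{thm}\label{thm:half}
Assume {\rm (G)} and let $M,M_1,M_2\in\KK$.
\begin{enumerate}
\item $\RR(M)=\RR(0)$ if and only if $\int_0^1M(t)\sin yt\,dt=O(y^{-1/2})$ as $y\to\infty$.
\item If $M_1-M_2$ is monotone near $0$, then $\RR(M_1)=\RR(M_2)$ if and only if $M_1(t)-M_2(t)=O(t^{-1/2})$ as $t\to0$.
\item Let $c>0$. If $0\leq\gamma\leq1/2$ then $\RR(ct^{-\gamma})=\RR(0)$. For $1/2<\gamma<1$ the sets $\RR(ct^{-\gamma})$ strictly contain $\RR(0)$, and they increase strictly with the pair $(\gamma,c)$ in the lexicographic order.
\end{enumerate}
\end{thm}

For the second question, let $A=\Delta$ with $\dom A=H^2(\Omega)\cap H^1_0(\Omega)$. Condition (G) is not needed here.

\begin{thm}\label{thm:zero}
Let $M\in\KK$ be of class $C^1$ for $t>0$, and let $R(T)\neq0$. Then $\xi\in L^2(\Omega)$ is controllable to zero at time $T$ if and only if
\[
A^{-1}\xi\in\RR(M).
\]
This condition fails for some $\xi$ if the control acts on $\Gamma$, or if $\omega$ is not dense in $\Omega$.
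\end{thm}

{\bf\underline{Remark}.} Thus all kernels in $C^1([0,\infty))$, at all times with $R(T)\neq0$, have the same set of data controllable to zero. Let for example $\Omega=(0,\pi)$ and $\Gamma=\{0,\pi\}$. Hartmann and Orsoni \cite{HO} proved that $\RR(0)$ is the space of the holomorphic square integrable functions on the square with diagonal $(0,\pi)$. Hence, for these kernels and times, $\xi\in L^2(0,\pi)$ is controllable to zero exactly when it is the second derivative of such a function.

\subsection{Earlier work and the goals of this paper}

Approximate controllability of (\ref{eq}) was proved in \cite{BI} for a class of completely monotone kernels. Lack of controllability to zero was proved in \cite{GI} for a constant kernel and in \cite{HP1,HP} for $C^1$ kernels. Pandolfi \cite{P} treated singular kernels whose Laplace transform extends to a sector. He obtained approximate controllability, and showed that controllability to zero on an interval of times forces the system to reduce to the heat equation. For a memory term of order zero, Wang, Zhang and Zuazua \cite{WZZ1,WZZ2} decomposed the flow when the kernel is analytic, and compared the reachable sets with and without memory under moving controls. Souza and Vanlaere \cite{SV} recently proved lack of controllability to zero for kernels which depend on $x$. The data controllable to zero were studied in \cite{ZG} for a particular class of one dimensional equations.

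Without memory, the reachable set is independent of time because the equation is controllable to zero \cite{Se}, an argument which is not available for (\ref{eq}). Its invariance under certain perturbations of the generator is proved in \cite{ELT}. An explicit description is known on an interval \cite{HO}, but we use none in the proofs.

\emph{The first goal} of this paper is to pass from density of the reachable set to a necessary and sufficient condition for the inclusion of two such sets. \emph{The second goal} is to pass from the existence of one uncontrollable initial condition to a description of all the controllable ones. We know of no earlier classification like Theorem~\ref{thm:main}, and the description in Theorem~\ref{thm:zero} appears to be new even for smooth kernels.

As in \cite{HP}, the only input from control theory is a known property of the heat equation; for us it is the bound $e^{C/T}$ on the cost of null controls. After a Laplace transform, the memory replaces the variable of the resolvent of $A$ with a function $\psi(p)$. This is standard, see \cite{Pr,P}. So the kernel selects a curve in the complex plane, along which the observed resolvent is measured. We prove that two curves give equivalent norms when their distance at the point $w$ is $O(|w|^{1/2})$ and, under (G), only then. The sufficiency is an analogue of the Plancherel--P\'olya inequality for functions of exponential type, in the variable $\sqrt w$.

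\section{Definition of the solutions and preliminaries}\label{sec:sol}

A hat denotes the Laplace transform, powers are principal values, and the function spaces are complexified. We write $X\asymp Y$ if $X\leq CY$ and $Y\leq CX$. A \emph{graph} is a curve $\{\re w=g(\im w)\}$, oriented upward, where $g$ has Lipschitz constant at most $1$. For a graph $\CC$ and $h\in L^2(\CC)$ put
\[
I_\CC h(w)=\frac1{2\pi i}\int_\CC\frac{h(\zeta)}{w-\zeta}\,d\zeta .
\]
The Schwarz inequality gives
\begin{equation}\label{schwarz}
\|I_\CC h(w)\|\leq C\dist(w,\CC)^{-1/2}\|h\|_{L^2(\CC)} .
\end{equation}
We use two classical theorems. Both extend to Hilbert space valued functions by expansion in an orthonormal basis. The first is the theorem of Calder\'on and Coifman--McIntosh--Meyer \cite{CMM}, in its maximal form:
\begin{equation}\label{cmm}
\int_{\mathbb{R}}\ \sup_{x>g(y)}\|I_\CC h(x+iy)\|^2\,dy\leq C\|h\|^2_{L^2(\CC)} .
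\end{equation}
The second is Carleson's theorem \cite[Ch.~II]{Ga}: if a measure on a half plane gives mass at most $C_0r$ to each disc of radius $r$, then the Hardy space of the half plane embeds in $L^2$ of this measure, with norm at most $C\sqrt{C_0}$. It applies to arc length on a bi-Lipschitz image of a subset of a graph.

\subsection{The curve of a kernel}

Only the values of $M$ on $(0,T)$ affect $\theta(T)$. So we multiply $M$ by a smooth function with compact support, equal to $1$ on an interval which contains $[0,1]$ and all the times under consideration. This does not change $\alpha_M$. Put
\[
\psi(p)=\frac{p-a}{1+\hat M(p)}=(p-a)\bigl(1-\hat R(p)\bigr).
\]
Since $M$ is integrable, the limit of $tM(t)$ at $0$ is zero. Hence $\mu=d(tM)$ is a finite measure with no atom at $0$, and $p\hat M'(p)=-\hat\mu(p)$. Therefore
\[
\psi'=1+\hat\rho,\qquad \hat\rho=-\hat R+(1-a/p)\,\hat\mu\,(1-\hat R)^2 ,
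\]
where $\rho$ is a real measure on $[0,\infty)$. The total variation with weight $e^{-st}$ is a Banach algebra norm for convolution. As $s\to\infty$, this norm tends to zero for $M$, for $\mu$ and for the function $1$, hence also for $R$ and $\rho$. We fix $s_0$ so large that
\begin{equation}\label{small}
\int_0^\infty e^{-(s_0-1)t}\bigl(|M|\,dt+|R|\,dt+d|\rho|\bigr)\leq\frac1{10},\qquad \psi(s_0)\geq1 .
\end{equation}
On $\re p\geq s_0$ the function $\psi(p)-p$ then has Lipschitz constant at most $1/10$, and $\psi(p)/p\to1$ as $|p|\to\infty$.

For $s\geq s_0$ the curve $\CC_s=\psi(s+i\mathbb{R})$ is the graph of an even function $g_s$, with Lipschitz constant at most $1/9$. It meets the real axis at $w_s=\psi(s)\geq1$. Let $D_s^+$ and $D_s^-$ be the open regions to its right and to its left. Then $\psi$ is a bi-Lipschitz conformal map of $\{\re p>s\}$ onto $D_s^+$, and $\cl D_s^+\subset\{|\arg w|<3\pi/4\}$. The left region has a map of the same kind.

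\begin{lem}\label{lem:conf}
For $s\geq s_0$ there is a conformal map $W_s$ of $\{\re z<0\}$ onto $D_s^-$ which is bi-Lipschitz with absolute constants, and satisfies $W_s(0)=w_s$ and $W_s(\bar z)=\overline{W_s(z)}$.
\end{lem}

The proof is in the appendix. For $w=W_s(z)$ it follows that $\im w$ and $\im z$ have the same sign, and
\begin{equation}\label{comp}
|w-w_s|\asymp|z|,\qquad \dist(w,\CC_s)\asymp|\re z|,\qquad |\im w|\asymp|\im z| .
\end{equation}

\subsection{Projection on the eigenfunctions and duality}

Let $\{\varphi_n\}$ be a real orthonormal basis of $L^2(\Omega)$ with $A\varphi_n=-\lambda_n^2\varphi_n$, and let $\xi_n$ be the Fourier coefficients of $\xi$. A \emph{finite sum} is a finite linear combination of the $\varphi_n$. In the distributed case let $U=L^2(\omega)$, $B^*\xi=\xi|_\omega$ and $v=u$. In the boundary case let $U=L^2(\Gamma)$, $B^*\xi=-\partial_\nu\xi|_\Gamma$ and $v=f+M*f$. In both cases $\|B^*\xi\|\leq C\|A\xi\|$, and $v$ ranges over all of $L^2(0,T;U)$.

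For $w\in\mathbb{C}$ let $e(t;w)$ solve
\[
e'=ae+w(e+M*e),\quad e(0)=1,\qquad\mbox{so that}\qquad \hat e=\frac{1-\hat R}{\psi-w}.
\]
It is an entire function of $w$. Projection of (\ref{eq})--(\ref{bc}) on $\varphi_n$ leads to
\[
\theta_n(t)=e(t;-\lambda_n^2)\xi_n+\int_0^te(t-s;-\lambda_n^2)\langle v(s),B^*\varphi_n\rangle\,ds ,
\]
and the solution is by definition $\theta=\sum\theta_n\varphi_n$. We check that the series converges.

On the line $p=s_0+iy$ we have $|\psi(p)+\lambda_n^2|\asymp1+|y|+\lambda_n^2$. Hence the functions
\[
\hat e(p;-\lambda_n^2)-\frac1{p+\lambda_n^2}=\frac{(a-\lambda_n^2\hat M)(1-\hat R)}{(p+\lambda_n^2)(\psi+\lambda_n^2)}
\]
are bounded in $L^1(dy)$ uniformly in $n$. So the free evolution
\[
E(t)\xi=\sum e(t;-\lambda_n^2)\xi_n\varphi_n
\]
is a bounded operator on $L^2(\Omega)$. Next, define
\[
F_\xi(w)=B^*(w-A)^{-1}\xi,\qquad N_s(\xi)=\|F_\xi\|_{L^2(\CC_s)} .
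\]
For finite sums the Laplace transform of $B^*E(t)\xi$ is $(1-\hat R)\,F_\xi\circ\psi$. By Plancherel's theorem,
\begin{equation}\label{planch}
\int_0^\infty e^{-2st}\|B^*E(t)\xi\|^2dt\asymp N_s(\xi)^2
\end{equation}
with absolute constants. Moreover
\[
N_s(\xi)^2\leq C\sum\lambda_n^4|\xi_n|^2\int_{\CC_s}\frac{|dw|}{|w+\lambda_n^2|^2}\leq C\sum\lambda_n^2|\xi_n|^2 .
\]
The map $v\mapsto\theta(T)-E(T)\xi$ has the transpose $\xi\mapsto B^*E(T-\cdot)\xi$. So it is bounded with values in $H^{-1}(\Omega)$. We also see that $N_s$ is continuous on $H^1_0(\Omega)$.

For finite sums, Cauchy's formula gives $F_\xi=I_{\CC_s}F_\xi$ in $D_s^+$. By (\ref{schwarz}) and continuity,
\begin{equation}\label{point}
\|F_\xi(w)\|\leq C\dist(w,\CC_s)^{-1/2}N_s(\xi),\qquad w\in D_s^+,\ \xi\in H^1_0(\Omega).
\end{equation}
From now on the index $s$ is omitted when $s=s_0$.

We use duality in the form of Douglas's lemma \cite{Do}: for bounded operators $L_1,L_2$ between Hilbert spaces, with the same target, the range of $L_1$ is contained in that of $L_2$ if and only if $\|L_1^*\xi\|\leq C\|L_2^*\xi\|$.

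Finally, we recall the observability of the heat equation. There is $c_*>0$ such that
\begin{equation}\label{obs}
\|e^{tA}\xi\|^2\leq e^{c_*/t}\int_0^t\|B^*e^{sA}\xi\|^2ds,\qquad 0<t\leq1 .
\end{equation}
For distributed controls see \cite{FI,FZ}. The boundary case follows in the usual way: enlarge $\Omega$ across $\Gamma$, steer to zero from the added part, take the trace on $\Gamma$ as the control, and dualize.

\section{Inclusion of the reachable sets}\label{sec:suff}

In this section $\xi$ is a finite sum, so that $F_\xi$ is rational and $F_\xi(w)=O(1/|w|)$. No constant $C$ depends on $\xi$. Let $d_A(w)$ be the distance from $w$ to the spectrum of $A$, and let $S=\{|\arg w|\leq\pi/4\}$.

The region $D_s^+$ need not contain a half plane. So we first show that the values of $F_\xi$ on a sector control it everywhere. The first step, inequality (\ref{integr}), is a version with a parameter of an estimate in \cite{FZ}; see also \cite{EZ}.

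\begin{lem}\label{lem:sector}
There are $K$ and $C$ such that for every $\sigma\geq1$, with $\Lambda=(\sigma+1-A)^{1/2}$ and $J=\sup_{\sigma+S}\|F_\xi\|$, we have
\[
\|e^{-K\Lambda}\xi\|\leq CJ,\qquad
\|F_\xi(w)\|\leq C\Bigl(1+\frac1{d_A(w)}\Bigr)e^{C|w-\sigma|^{1/2}}J .
\]
\end{lem}

\zProof No constant below depends on $\sigma$. By (\ref{obs}) and Plancherel's theorem,
\[
e^{-c_*/t}\|e^{-t\Lambda^2}\xi\|^2\leq\int_{\mathbb{R}}\|F_\xi(\sigma+iy)\|^2dy,\qquad 0<t\leq1 .
\]
We integrate in $t$. There is $c_0$ such that $\int_0^1e^{-c_*/t-2x^2t}dt\geq e^{-2c_0x}$ for $x\geq1$, as is seen from the interval $1/(2x)\leq t\leq1/x$. Hence
\begin{equation}\label{integr}
\|e^{-c_0\Lambda}\xi\|\leq\|F_\xi\|_{L^2(\sigma+i\mathbb{R})} .
\end{equation}

For $K>0$ put $Y(K)=\|e^{-K\Lambda}\xi\|$ and
\[
h(w)=F_\xi(\sigma+w),\qquad h_K(w)=F_{e^{-K\Lambda}\xi}(\sigma+w),\qquad m_K(w)=e^{-K\sqrt{1-w}} .
\]
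Let $\phi=|\arg w|\in[\pi/4,\pi]$. Since $|\sqrt{1-w}-\sqrt{-w}|\leq1$, we have
\[
|m_K(w)|\asymp\exp\bigl(-K|w|^{1/2}\sin(\phi/2)\bigr)
\]
with constants depending on $K$. The residue theorem in the complement of $1+S$ gives
\[
h_K(w)-m_K(w)h(w)=\frac1{2\pi i}\int_{\partial(1+S)}\frac{m_K(\zeta)h(\zeta)}{w-\zeta}\,d\zeta .
\]
Here $|w-\zeta|\geq1/\sqrt2$ and $\|h(\zeta)\|\leq J$, so the right side has norm at most $C_KJ/(1+|w|)$. We draw two consequences. First, (\ref{integr}) applied to $e^{-K\Lambda}\xi$ yields
\begin{equation}\label{first}
Y(K+c_0)\leq\|m_Kh\|_{L^2(i\mathbb{R})}+C_KJ .
\end{equation}
Second, $\|B^*e^{-\Lambda}\|\leq C$, so $\|h_{K+1}(w)\|\leq CY(K)/d_A(\sigma+w)$ and
\begin{equation}\label{second}
\|h(w)\|\leq C_K\Bigl(J+\frac{Y(K)}{d_A(\sigma+w)}\Bigr)\exp\bigl((K+1)|w|^{1/2}\sin(\phi/2)\bigr).
\end{equation}

Now consider the subharmonic function $\log\|h\|$, which is bounded above in the two sectors $\pi/4\leq\phi\leq3\pi/4$. On $\phi=\pi/4$ we have $\|h\|\leq J$. On $\phi=3\pi/4$ we have (\ref{second}), with $d_A(\sigma+w)\geq1/\sqrt2$. We majorize $\log\|h\|$ by the combination of the harmonic functions $1$, $\phi$ and $|w|^{1/2}\sin(\phi/2-\pi/8)$ which matches these bounds. Since $\sin(3\pi/8)\sin(\pi/8)=\frac12\sin(\pi/4)$, we get
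\[
\|h(iy)\|\leq C_K\bigl[J(J+Y(K))\bigr]^{1/2}\exp\bigl(\tfrac12(K+1)|y|^{1/2}\bigr).
\]
Fix $K$ with $(K-c_0)/\sqrt2>(K+1)/2$. Then (\ref{first}), with $K-c_0$ in place of $K$, gives $Y(K)\leq C[J(J+Y(K))]^{1/2}$. Hence $Y(K)\leq CJ$, and (\ref{second}) completes the proof.\zdia

The next lemma is the inequality of Plancherel--P\'olya type. Put
\[
\Theta_s(w)=\frac{\dist(w,D_s^+)}{(1+|w-w_s|)^{1/2}} .
\]

\begin{lem}\label{lem:pp}
There are $C_1$ and $C$ such that, for every $s\geq s_0$ and every graph $\CC'$ at distance $\delta>0$ from the spectrum of $A$,
\[
\int_{\CC'}\|F_\xi(w)\|^2e^{-C_1\Theta_s(w)}|dw|\leq C(1+\delta^{-2})N_s(\xi)^2 .
\]
\end{lem}

\zProof The sector $w_s+1+S$ lies in $D_s^+$, at distance at least $1/2$ from $\CC_s$. By (\ref{point}) and Lemma~\ref{lem:sector},
\begin{equation}\label{growth}
\|F_\xi(w)\|\leq C\bigl(1+1/d_A(w)\bigr)e^{C|w-w_s|^{1/2}}N_s(\xi).
\end{equation}
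The part of $\CC'$ on $\CC_s$ contributes at most $N_s(\xi)^2$. For the part in $D_s^+$ we apply Carleson's theorem to $F_\xi\circ\psi$ on $\re p>s$.

In $D_s^-$ write $w=W_s(z)$. By (\ref{comp}), $\Theta_s(w)\asymp|\re z|/(1+|z|)^{1/2}$. Where $|\im z|\leq1$ we have $\Theta_s(w)\geq c|w-w_s|^{1/2}-C$, so (\ref{growth}) settles this part when $C_1$ is large.

Two symmetric quadrants remain. In $Q=\{\re z<0,\ \im z>1\}$ write $z=i+ire^{i\phi}$, $0<\phi<\pi/2$, and put
\[
h(z)=\exp\bigl(iKr^{1/2}e^{i\phi/2}\bigr)\,F_\xi(W_s(z)).
\]
The exponential factor is holomorphic, with modulus $\exp(-Kr^{1/2}\sin(\phi/2))$. This equals $1$ on the vertical side of $Q$, which $W_s$ maps into $\CC_s$. On the horizontal side $d_A(W_s(z))\geq c$ by (\ref{comp}), and the factor compensates the growth in (\ref{growth}) if $K$ is a large constant. Thus $\|h\|_{L^2(\partial Q)}\leq CN_s(\xi)$.

Since $h(z)=O(1/|z|)$, the function $h$ is the sum of its Cauchy integrals over the two sides of $Q$. Each belongs to the Hardy space of a half plane containing $Q$, with norm at most $CN_s(\xi)$. By Carleson's theorem, the integral of $\|h\|^2$ over $Q\cap W_s^{-1}(\CC')$ is at most $CN_s(\xi)^2$. It remains to note that
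\[
r^{1/2}\sin(\phi/2)\leq|\re z|\,r^{-1/2}\leq C\bigl(1+\Theta_s(w)\bigr).
\]
\zdia

We can now remove the time horizon.

\begin{lem}\label{lem:time}
For every $T>0$ we have $\int_0^T\|B^*E(t)\xi\|^2dt\asymp N(\xi)^2$, with constants depending on $T$.
\end{lem}

\zProof One inequality follows from (\ref{planch}). For the other, let $s>s_0$. If $w\in\CC_{s_0}$ then $\dist(w,D_s^+)\leq\min\{2s,|w-w_s|\}$, so $\Theta_s(w)\leq\sqrt{2s}$. Lemma~\ref{lem:pp} and (\ref{planch}) give
\[
N(\xi)^2\leq Ce^{C\sqrt s}N_s(\xi)^2\leq Ce^{C\sqrt s}\Bigl(\int_0^T\|B^*E(t)\xi\|^2dt+e^{-2(s-s_0)T}N(\xi)^2\Bigr).
\]
For large $s$ the last term is absorbed in the left side.\zdia

By Douglas's lemma, an element $\eta\in H^{-1}(\Omega)$ belongs to $\RR_T(M)$ if and only if
\begin{equation}\label{member}
\Bigl|\sum\eta_n\xi_n\Bigr|\leq C_\eta N(\xi)\quad\mbox{for all finite sums }\xi .
\end{equation}
This condition does not involve $T$. It holds for $\eta=\varphi_n$, by (\ref{point}) and the first inequality of Lemma~\ref{lem:sector}.

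Now take two kernels $M_1,M_2$, with possibly different constants $a$ and with a common $s_0$. The corresponding objects are denoted by $\psi_j$, $\CC_j$, $D_j^\pm$, $N_j$, $j=1,2$. Douglas's lemma gives
\begin{equation}\label{dual}
\RR_T(M_1)\subseteq\RR_T(M_2)\quad\Longleftrightarrow\quad N_1\leq CN_2\ \mbox{ on }H^1_0(\Omega).
\end{equation}

\begin{lem}\label{lem:geom}
Condition {\rm (\ref{att})} is equivalent to
\begin{equation}\label{geom}
\dist(w,D_2^+)\leq C|w|^{1/2}\quad\mbox{for every }w\in\CC_1 .
\end{equation}
\end{lem}

\zProof Consider first one kernel. The function $(e^{-s_0t}-\chi_{(0,1)}(t))M(t)$ has bounded variation, so $1+\hat M(s_0+iy)=c_M(y)+O(1/y)$. Hence
\[
\tilde k(y):=\psi(s_0+iy)^{1/2}=k_M(y)+O(y^{-1/2}),\qquad y\to+\infty .
\]
The argument of $\tilde k$ tends to $\pi/4$, and that of $\tilde k'=i\psi'/(2\tilde k)$ is eventually within $1/5$ of $\pi/4$. So for large $y$ the point $\tilde k(y)$ describes a curve $\re k=\tilde\alpha(\im k)$, with $\tilde\alpha$ Lipschitz. The square root maps the nearby part of $D^+$ to the right of this curve. Moreover $\alpha_M-\tilde\alpha$ is bounded, whatever $y$ is chosen in the definition of $\alpha_M$.

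By symmetry it suffices to test (\ref{geom}) as $\im w\to+\infty$. Then $\dist(w,\CC_2)=o(|w|)$, and within this distance the square root multiplies lengths by a factor $\asymp|w|^{-1/2}$. With $\kappa=\im\sqrt w$ we obtain
\[
|w|^{-1/2}\dist(w,D_2^+)\asymp\max\{\tilde\alpha_2(\kappa)-\tilde\alpha_1(\kappa),0\}.
\]
\zdia

If (\ref{att}) holds, the weight $\Theta$ of the second kernel is bounded on $\CC_1$. Lemma~\ref{lem:pp} gives $N_1\leq CN_2$, and (\ref{dual}) gives the inclusion. The case $M_1=M_2$ shows that the reachable set does not depend on $a$. Items 1 and 2 of Theorem~\ref{thm:main} are proved.

\section{Lack of inclusion of the reachable sets}\label{sec:nec}

In this section we prove item 3 of Theorem~\ref{thm:main}. Condition (G) enters only through the following lemma, which is proved in Sections~\ref{sub:dist} and~\ref{sub:bdry}.

\begin{lem}\label{lem:test}
Under {\rm (G)} there are $\xi^0\in L^2(\Omega)$, $r>0$ and $b\in\mathbb{R}$ such that
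\[
\|F_{\xi^0}(w)\|\asymp|w|^be^{-r\re\sqrt w}\qquad\mbox{for }|\arg w|\leq3\pi/4\mbox{ and }|w|\mbox{ large.}
\]
\end{lem}

Suppose that $N_1\leq CN_2$ and that (\ref{geom}) fails. Then there is a sequence of points $w'\in\CC_1$ with $\im w'\to+\infty$ and $|w'|^{-1/2}\dist(w',D_2^+)\to\infty$. We work far along this sequence, and the constants are uniform along it. The point $w_*=w'+|w'|^{1/2}$ lies in $D_1^+\cap D_2^-$. By (\ref{point}) for the first kernel,
\begin{equation}\label{contra}
\|F_\xi(w_*)\|\leq C|w_*|^{-1/4}N_2(\xi),\qquad\xi\in H^1_0(\Omega).
\end{equation}
We construct a state for which this is false.

Let $z=Z(w)$ be the inverse of the map of Lemma~\ref{lem:conf} for $D_2^-$, and let $z_0=Z(0)<0$. By (\ref{comp}),
\[
Z(w_*)=-\ell\sqrt{y_*}+iy_*,\qquad y_*\asymp|w_*|,\qquad \ell\to+\infty,\qquad \ell\leq C\sqrt{y_*}.
\]
The function $(Z(w)-z_0)/w$ is holomorphic in $D_2^-$, has modulus $\asymp1$, and is positive on the real axis. Let $H(w)$ be its holomorphic square root which is positive there. Off the negative axis, $q=\sqrt w\,H(w)$ is the principal square root of $z-z_0$. Put
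\[
X(w)=r\sqrt w-\varepsilon e^{i\pi/4}q,\qquad \Sigma=\{w\in\cl D_2^-:\ |\arg w|\leq3\pi/4\},
\]
and fix $\varepsilon>0$ so small that $\re X\geq\frac r2\re\sqrt w$ on $\Sigma$. Define
\[
m(w)=\cosh X(w)\ \frac{(1-z)^{-b}\,e^{z/y_*}}{z-\sqrt{y_*}-iy_*},\qquad z=Z(w).
\]
Since $\cosh$ is even, $m$ is holomorphic in all of $D_2^-$. It is continuous up to $\CC_2$.

Let $h=mF_{\xi^0}$. By Lemma~\ref{lem:test}, on $\Sigma$ we have
\begin{equation}\label{bump}
\|h(w)\|\leq C\,\frac{\exp\bigl(\varepsilon|q|\sin(\arg q-\pi/4)+\re z/y_*\bigr)}{|z-\sqrt{y_*}-iy_*|},
\end{equation}
and the reverse inequality, with another constant, holds for large $|w|$. The quantity $|q|\sin(\arg q-\pi/4)$ is positive only where $\im z>0$ and $\re z<z_0$. There it is $\asymp(z_0-\re z)/|z-z_0|^{1/2}$. Since $\re z=0$ on $\CC_2$, we obtain
\begin{equation}\label{two}
\|h\|_{L^2(\CC_2)}\leq Cy_*^{-1/4},\qquad \|h(w_*)\|\geq\frac{c\,e^{c\ell}}{(1+\ell)\sqrt{y_*}} .
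\end{equation}
Also, for fixed $w_*$ the exponent in (\ref{bump}) is nonpositive for large $|z|$. So $h(w)=O(1/|w|)$ in $\Sigma$.

In the sector $|\arg w|\geq3\pi/4$ we have $|\re z|\geq c|w|$, so $m$ decays exponentially there. Hence $\xi=m(A)\xi^0$ belongs to $\dom A$. Let $\CC_*$ be the boundary of this sector. The Cauchy formula for $(w-A)^{-1}m(A)$ gives $F_\xi=I_{\CC_*}h$ to the right of $\CC_*$. We move the contour across $\Sigma$ and find
\[
F_\xi=I_{\CC_2}h\ \mbox{ in }D_2^+,\qquad F_\xi(w_*)=I_{\CC_2}h(w_*)+h(w_*).
\]
The first identity, (\ref{cmm}) and (\ref{two}) give $N_2(\xi)\leq Cy_*^{-1/4}$. So $\|F_\xi(w_*)\|\leq Cy_*^{-1/2}$ by (\ref{contra}). By (\ref{schwarz}), $I_{\CC_2}h(w_*)$ obeys the same bound, and therefore so does $h(w_*)$. Now (\ref{two}) gives $e^{c\ell}\leq C(1+\ell)$, which contradicts $\ell\to\infty$.

To finish the proof of Theorem~\ref{thm:main} we must prove Lemma~\ref{lem:test}. Let $\mathcal S$ be the hypersurface in (G) in the distributed case, and a piece of $\Gamma$ in the boundary case. Choose coordinates in which $\mathcal S$ is given near the origin by $x_d=\beta(x')$, with $|\beta(x')|\leq C|x'|^2$. We let $\omega$, or respectively the exterior of $\Omega$, lie below $\mathcal S$. Put $x_0=(0,2r)$ with $r>0$ small. For $x=(x',\beta(x')-\tau)$ with $\tau\geq0$ and $|x-x_0|\leq4r$, expansion of $|x-x_0|^2$ gives
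\begin{equation}\label{quad}
|x-x_0|-2r\asymp|x'|^2+\tau .
\end{equation}
Let $\xi^0$ be the characteristic function of the ball of center $x_0$ and radius $r$. Put $k=\sqrt w$, so that $\re k\asymp|k|$. Let $G_k$ be the decaying fundamental solution of $k^2-\Delta$ in $\mathbb{R}^d$, and let $V=G_k*\xi^0$. For $\varrho=|x-x_0|>r$ we have, in terms of modified Bessel functions,
\[
V=r^{d/2}k^{-1}I_{d/2}(kr)\,\varrho^{1-d/2}K_{d/2-1}(k\varrho).
\]
Their asymptotics give, for large $|k|$ and bounded $\varrho\geq2r$,
\begin{equation}\label{bessel}
|V|\asymp|k|^{-2}e^{-(\varrho-r)\re k},\qquad|\partial_\varrho V|\asymp|k|^{-1}e^{-(\varrho-r)\re k}.
\end{equation}
We treat the two types of control separately.

\subsection{The case of distributed controls}\label{sub:dist}

Let $\vartheta\in C_c^\infty(\Omega)$ be $1$ for $\varrho\leq3r$ and $0$ for $\varrho\geq4r$. Then
\begin{equation}\label{cut}
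(w-A)^{-1}\xi^0=\vartheta V+(w-A)^{-1}\bigl(2\nabla\vartheta\cdot\nabla V+V\Delta\vartheta\bigr).
\end{equation}
By (\ref{bessel}) the last term is $O(e^{-2r\re k})$ in $L^2(\Omega)$. By (\ref{quad}) and (\ref{bessel}),
\[
\|\vartheta V\|_{L^2(\omega)}\asymp|k|^{-2-(d+1)/4}e^{-r\re k}.
\]
This proves Lemma~\ref{lem:test} in the distributed case.

\subsection{The case of boundary controls}\label{sub:bdry}

Let $\eta=\partial_\nu(w-A)^{-1}\xi^0$ on $\partial\Omega$. Green's formula represents $(w-A)^{-1}\xi^0$ as $V$ plus the single layer potential of $\eta$. The jump relation gives
\[
\tfrac12\eta(x)-\int_{\partial\Omega}\partial_{\nu(x)}G_k(x-y)\,\eta(y)\,d\sigma(y)=\partial_\nu V(x),\qquad x\in\partial\Omega .
\]
We have $|\nabla G_k(x)|\leq C|x|^{1-d}e^{-c|k||x|}$. Since $\partial\Omega$ is of class $C^2$, also $|\nu(x)\cdot(x-y)|\leq C|x-y|^2$. So the kernel is bounded by $C|x-y|^{2-d}e^{-c|k||x-y|}$. By Schur's test the integral operator has norm $O(1/|k|)$ on $L^2(\partial\Omega)$; for $d=1$ its norm is exponentially small. Hence
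\[
\|\eta-2\partial_\nu V\|_{L^2(\partial\Omega)}\leq C|k|^{-1}\|\partial_\nu V\|_{L^2(\partial\Omega)} .
\]
At the origin the normal points in the radial direction from $x_0$. So (\ref{quad}), with $\tau=0$, and (\ref{bessel}) give
\[
\|\partial_\nu V\|_{L^2(\Gamma)}\asymp\|\partial_\nu V\|_{L^2(\partial\Omega)}\asymp|k|^{-1-(d-1)/4}e^{-r\re k}.
\]
Therefore $\|F_{\xi^0}(w)\|=\|\eta\|_{L^2(\Gamma)}$ has the same size. Lemma~\ref{lem:test} and Theorem~\ref{thm:main} are proved.

\section{The threshold $t^{-1/2}$ and the proof of Theorem~\ref{thm:half}}

Since $\arg k_M=\pi/4-\frac12\arg c_M$ and $c_M\to1$, we have
\begin{align*}
\im k_M(y)-\re k_M(y)&=-\sqrt2\,|k_M(y)|\sin\bigl(\tfrac12\arg c_M(y)\bigr)\\
&=(1+o(1))\sqrt{y/2}\int_0^1M(t)\sin yt\,dt .
\end{align*}
Item 1 follows from Theorem~\ref{thm:main}. For $M=ct^{-\gamma}$, $0<\gamma<1$, the same formula and $y\sim2\kappa^2$ give $\kappa-\alpha_M(\kappa)\sim c\,C_\gamma\kappa^{2\gamma-1}$ with $C_\gamma>0$. This proves item 3, the case $\gamma=0$ being covered by item 1.

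For item 2 we take $a=0$ and put $M_0=M_1-M_2$, so that
\begin{equation}\label{diff}
\psi_2-\psi_1=\frac{p\,\hat M_0}{(1+\hat M_1)(1+\hat M_2)} .
\end{equation}
Suppose that $M_0$ is monotone near $0$ and $M_0(t)=O(t^{-1/2})$. For $\re p=s_0$ and $|p|$ large, an integration by parts on $(1/|p|,\infty)$ gives
\[
|\hat M_0(p)|\leq\int_0^{1/|p|}|M_0|\,dt+\frac{C}{|p|}\bigl(1+|M_0(1/|p|)|\bigr)\leq C|p|^{-1/2}.
\]
By (\ref{diff}), condition (\ref{geom}) holds in both directions. So $\RR(M_1)=\RR(M_2)$.

For the converse we show that $\RR(M_1)\subseteq\RR(M_2)$ implies
\begin{equation}\label{abel}
\hat M_0(p)\leq Cp^{-1/2}\quad\mbox{for large real }p .
\end{equation}
Let $P(w)=\re\psi_1^{-1}(w)-s_0$ on $D_1^+$, and $P=0$ elsewhere. This function is subharmonic in $\mathbb{C}$, and $P(w)\asymp\dist(w,D_1^-)$. Both curves are graphs, so distances to them are comparable to horizontal distances. Hence (\ref{geom}) gives $P(w)\leq C\re\sqrt w$ on $\CC_2$. The function
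\[
P(\psi_2(p))-(\re p-s_0)-C\re\sqrt{\psi_2(p)}
\]
is subharmonic for $\re p>s_0$ and nonpositive on the boundary. Its positive part is $o(|p|)$, because $\psi_j(p)/p\to1$. By the Phragm\'en--Lindel\"of principle it is nonpositive. For large real $p$ this says that $\psi_1^{-1}(\psi_2(p))\leq p+C\sqrt p$, so $\psi_2(p)\leq\psi_1(p)+C\sqrt p$. Now (\ref{diff}) gives (\ref{abel}).

Let $\RR(M_1)=\RR(M_2)$, with $M_0$ monotone near $0$. If $M_0$ is bounded there, nothing remains to be proved. Otherwise, exchanging the kernels if necessary, $M_0$ is positive and nonincreasing on some interval $(0,t_0)$. Then
\[
\hat M_0(p)\geq\frac{M_0(1/p)}{ep}-Ce^{-pt_0},
\]
and (\ref{abel}) gives $M_0(t)=O(t^{-1/2})$. Theorem~\ref{thm:half} is proved.

\section{The initial conditions which are controllable to zero}

By linearity, $\xi$ is controllable to zero at time $T$ if and only if $E(T)\xi\in\RR(M)$. We have
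\[
E(T)\xi=\Phi(A)A^{-1}\xi,\qquad \Phi(w)=w\,e(T;w).
\]
We show that $\Phi(A)$ acts invertibly on $\RR(M)$, modulo finite sums. For $C^1$ kernels, the limit $\Phi(-\lambda_n^2)\to R(T)$ is used in \cite{HP1,HP}. We need it in a complex region which comes within distance $|w|^{1/2}$ of $\CC$.

\begin{lem}\label{lem:asym}
Let $M\in\KK$ be of class $C^1$ for $t>0$, and let $c>0$. Then $R$ is continuous for $t>0$, and $\Phi(w)\to R(T)$ as $|w|\to\infty$ with $w\in D^-$ and $\dist(w,\CC)\geq c|w|^{1/2}$.
\end{lem}

The proof is in the appendix. Let $\CC'$ be the graph of
\[
g_{s_0}(y)-(1+|y|)^{1/2}-L ,
\]
and let $D'$ be the region to its left. On $\cl D'$ we have $\dist(w,\CC)\geq c|w|^{1/2}$ uniformly in $L\geq0$, and $\min|w|\to\infty$ as $L\to\infty$. So we can fix $L$ such that $|\Phi-R(T)|\leq|R(T)|/2$ on $\cl D'$ and $\CC'$ avoids the spectrum of $A$.

Let $m$ be either $\Phi$ or $1/\Phi$. It is holomorphic and bounded on $\cl D'$. Put
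\[
m[\eta]=\sum_{-\lambda_n^2\in D'}m(-\lambda_n^2)\,\eta_n\varphi_n .
\]
For a finite sum $\xi$, the residue theorem gives $F_{m[\xi]}=I_{\CC'}(mF_\xi)$ to the right of $\CC'$. The weight $\Theta$ is bounded on $\CC'$. So (\ref{cmm}) and Lemma~\ref{lem:pp} give
\[
N(m[\xi])\leq C\|F_\xi\|_{L^2(\CC')}\leq CN(\xi).
\]
By (\ref{member}), $\eta\in\RR(M)$ implies $m[\eta]\in\RR(M)$. For every $\xi\in L^2(\Omega)$ the two differences
\[
E(T)\xi-\Phi[A^{-1}\xi],\qquad A^{-1}\xi-(1/\Phi)[E(T)\xi]
\]
are finite sums, and finite sums are reachable. Hence $E(T)\xi\in\RR(M)$ if and only if $A^{-1}\xi\in\RR(M)$.

It remains to see that the condition can fail. Take a ball $\mathcal B$ with closure in $\Omega$, and at positive distance from $\omega$ in the distributed case. For $\xi\in C_c^\infty(\mathcal B)$ we have $B^*\xi=B^*A\xi=0$, so $F_{A^2\xi}=w^2F_\xi$. We use (\ref{cut}) with $\xi$ in place of $\xi^0$ and $V=G_k*\xi$, taking $\vartheta$ equal to $1$ near $\cl\mathcal B$ and supported away from the control region. It gives $\|F_\xi(w)\|\leq Ce^{-c|w|^{1/2}}\|\xi\|$ on $\CC$. Hence $N(A^2\xi)\leq C\|\xi\|$.

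If $A^{-1}L^2(\Omega)\subseteq\RR(M)$, Douglas's lemma would give $\|A\xi\|\leq CN(A^2\xi)\leq C\|\xi\|$ on $C_c^\infty(\mathcal B)$, which is false. Theorem~\ref{thm:zero} is proved.

\section*{Appendix}

Here we prove the two lemmas which were postponed.

\subsection*{The conformal map of Lemma~\ref{lem:conf}}

We adapt the classical barrier proof of the boundary gradient estimates for harmonic functions in Dini domains (see \cite{Wi}). Put $h(p)=\psi(s+p)-p$ and
\[
\Psi(x+iy)=x+iy+h(|x|+iy).
\]
This map is the identity plus a map with Lipschitz constant at most $1/10$. So it is a bi-Lipschitz homeomorphism of $\mathbb{C}$, and it takes the left half plane onto $D_s^-$. For $x<0$ its second derivatives are bounded by $\epsilon(|x|)$, where by (\ref{small})
\[
\epsilon(x)=\int_0^\infty te^{-(s+x)t}\,d|\rho|(t),\qquad\int_0^\infty\epsilon(x)\,dx\leq\frac1{10}.
\]
On $D_s^-$ let $\tau=-\re\Psi^{-1}$. Then $\tau\asymp\dist(\cdot,\CC_s)$, $|\nabla\tau|\geq1/2$ and $|\Delta\tau|\leq C_0\epsilon(\tau)$, with absolute constants. Define
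\[
H_\pm(x)=\int_0^x\exp\Bigl(\pm4C_0\int_r^\infty\epsilon\Bigr)dr .
\]
We have
\[
\Delta H_\pm(\tau)=H_\pm'(\tau)\bigl(\Delta\tau\mp4C_0\epsilon(\tau)|\nabla\tau|^2\bigr).
\]
So $H_-(\tau)$ is subharmonic, $H_+(\tau)$ is superharmonic, and $H_-(\tau)\leq H_+(\tau)$. The least harmonic majorant $P$ of $H_-(\tau)$ lies between them. Hence $P\asymp\dist(\cdot,\CC_s)$.

Let $W_s$ be a Riemann map of $\{\re z<0\}$ onto $D_s^-$ whose extension to the boundary sends $0$ to $w_s$ and $\infty$ to $\infty$. It is unique up to a dilation of $z$, and it commutes with conjugation because $D_s^-$ is symmetric. The function $P\circ W_s$ is positive, harmonic and zero on the imaginary axis. So after a dilation it equals $|\re z|$. By Koebe's theorem,
\[
|W_s'(z)|\asymp\frac{\dist(W_s(z),\CC_s)}{|\re z|}\asymp1 .
\]
Thanks to $\Psi$, any two points of $D_s^-$ are joined in $D_s^-$ by a path of length comparable to their distance. Hence $W_s$ and its inverse are Lipschitz.\zdia

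\subsection*{The limit in Lemma~\ref{lem:asym}}

Let $\mathcal L$ be the set of the functions $h$ which are continuous for $t>0$ and have $e^{-s_0t}h\in L^1(0,\infty)$. It is closed under convolution, as one sees by splitting the integral at $t/2$. Both $tM$ and $\mu=(tM)'$ belong to $\mathcal L$. The identity $\hat R'=\hat M'(1-\hat R)^2$ reads
\[
tR=tM+(R*R-2R)*(tM).
\]
Since $tM$ is continuous on $[0,\infty)$, we get $R\in\mathcal L$. Consequently
\[
-\psi\hat R'=\bigl(\hat\mu-a\,\widehat{tM}\bigr)(1-\hat R)^3
\]
is the transform of a function $Q\in\mathcal L$.

For $w$ as in the lemma define $e_1,e_2$ by $\hat e_1=1/(\psi-w)$ and $\hat e_2=w\hat e_1^{\,2}$. From $1/\hat e=p-a-w(1+\hat M)$ we obtain
\[
-\hat e'=\bigl[(1-\hat R)^2-w\hat R'\bigr]\hat e_1^{\,2}.
\]
Also $w^2\hat e_1^{\,2}-1=\psi(\hat e_2-\hat e_1)$. Together these give
\[
t\bigl[w\,e(t;w)-R(t)\bigr]=e_2+(R*R-2R+Q)*e_2-Q*e_1 .
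\]
So it suffices to show that $e_2(T)\to0$, and that $(h*e_j)(T)\to0$ for $h\in\mathcal L$ and $j=1,2$.

Let $\delta=\dist(w,\CC)\geq c|w|^{1/2}$, and let a tilde denote multiplication by $e^{-s_0t}$. On the line $p=s_0+iy$ we have $\int|\hat e_1|^n\,dy\leq C\delta^{1-n}$ for $n=2,3,4$. We use three facts.

(i) \emph{The functions $\tilde e_j$ are bounded in $L^1$.} By Carlson's inequality and Plancherel's theorem,
\[
\|\tilde e_1\|_{L^1}\leq C\|\tilde e_1\|_{L^2}^{1/2}\|t\tilde e_1\|_{L^2}^{1/2}\leq C/\delta ,\qquad \|\tilde e_2\|_{L^1}\leq C|w|/\delta^2\leq C .
\]

(ii) \emph{Their integrals tend to zero,} since they equal $\hat e_j(s_0)=O(1/|w|)$.

(iii) \emph{The functions $t^2\tilde e_j(t)$ are continuous and tend to zero uniformly.} For this we show that $\hat e_j''\to0$ in $L^1(dy)$. The measure $\rho$ is now absolutely continuous. So by (\ref{small}) the function $\psi''(s_0+iy)$ is bounded and tends to $0$ as $|y|\to\infty$. We have
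\[
\int|\hat e_1''|\,dy\leq C(\delta^{-2}+\delta^{-1}),\qquad
\int|\hat e_2''|\,dy\leq C|w|\delta^{-3}+C|w|\int|\psi''|\,|\hat e_1|^3dy .
\]
In the last term, the range $|y|\leq Y$ contributes $O(|w|^{-2})$ for fixed $Y$. The range $|y|>Y$ contributes at most $C\sup_{|y|>Y}|\psi''|$. This proves (iii).

In particular $e_j\in\mathcal L$ and $e_2(T)\to0$. Let $h\in\mathcal L$, extended by zero for $t<0$. Then
\[
e^{-s_0T}(h*e_j)(T)=\int_0^\infty\bigl[\tilde h(T-t)-\tilde h(T)\bigr]\tilde e_j(t)\,dt+\tilde h(T)\hat e_j(s_0).
\]
The integral over a short interval $(0,t_0)$ is uniformly small, by (i) and the continuity of $h$ at $T$. The integral over $(t_0,\infty)$ tends to zero by (iii), and the last term does so by (ii).\zdia

\end{document}
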